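# Switching Time Optimization for Nonlinear Switched Systems with Hölder Modes: Transversality and Sharp Thresholds for the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the modes of a switched system are continuously differentiable, a terminal cost has a continuous gradient with respect to the switching times. This paper extends that result to modes that need not be Lipschitz, provided that the trajectory cuts across their oscillations. We assume that each mode is locally the sum of a part that is $C^1$ in the state and a rough part whose space-time Fourier transform is supported in a cone. Suppose that no direction in the cone is orthogonal to the space-time velocity, and that the mode and its rough part have a modulus of continuity $\omega$ with $\int_0^1\omega(r)^2r^{-2}dr<\infty$. Then the trajectory is unique, the cost is $C^1$ even where switching times coincide, and the variational and costate formulae hold as limits of their mollified versions. We give a counterexample for every concave modulus that violates the integral condition. If the rough parts are $C^\alpha$, $1/2<\alpha<1$, and the other data are $C^{2\alpha}$, then the cost is $C^{2\alpha}$. For $C^\alpha$ modes and rough parts we also allow tangencies: the gradient exists at a given switching time vector if the crossing speed $\delta$ along its trajectory satisfies $\int\delta^{\alpha-1/\alpha}dt<\infty$. Both exponents are optimal.

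**Key words:** *switched system, switching times, costate method, non-Lipschitz dynamics, transversality*

**Mathematics Subject Classification:** *49M37, 34A12, 93C65*

## 1 Introduction

A switched system runs through a list of modes, each described by a differential equation. When the list is fixed, the remaining task is to time the switches so that a given cost is as small as possible. This is the *switching time optimization problem* (STO problem). The usual algorithms for it require the gradient of the cost.

Loxton, Lin and Teo [17] derived variational and costate formulae for this gradient, and proved that it is continuous. They assume that the modes are continuously differentiable and that the switching times are distinct. Related formulae are given in [1, 9, 15], second derivatives in [22], and an extension to semilinear evolution equations in [20]. All of these works differentiate the modes with respect to the state. For classes of nonsmooth Lipschitz equations, generalized derivatives of solutions are available [16, 18], but the classical gradient may fail to exist. Without the Lipschitz condition, even the trajectory may be ambiguous.

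It is well known that transversality can restore uniqueness. Bressan [4] proved this for fields of bounded directional variation, and Cid and Tojo [6] for fields that are Lipschitz along the leaves of one transversal foliation. Jabin and Masmoudi [14] constructed an almost everywhere flow for charged particles in rough electromagnetic waves that outrun them. More recently, Colombo, Hess-Childs and Rowan [7] found the uniqueness threshold $1/2$ for random Hölder velocity fields. These results concern well-posedness. The STO problem calls for a derivative along a prescribed trajectory of a prescribed system.

The purpose of this paper is to determine how much regularity this derivative needs when the trajectory cuts across the oscillations of the modes. We express this hypothesis through a *crossing speed* $\delta$, defined in Section 2. It allows infinitely many interacting directions of oscillation, and it imposes no restriction on continuously differentiable modes.

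When $\delta>0$, we show that the gradient formulae and continuity theorem of [17] hold under an integral condition on the moduli of continuity (Theorem 3.2). Any Hölder exponent above $1/2$ suffices. When $\delta$ is allowed to vanish, we prove differentiability at the given switching time vector for Hölder exponents $\alpha\in(1/2,1]$, provided that $\delta>0$ almost everywhere and $\delta^{\alpha-1/\alpha}$ is integrable (Theorem 4.1). Section 5 shows by examples that these thresholds are sharp.

Several of our tools are borrowed. The change of coordinates in Section 3 applies the near-identity transformations of averaging theory [21] one dyadic scale at a time. Section 4 uses the idea of Catellier and Gubinelli [5], developed in [10], of averaging a field along a curve and then applying Young's inequality [23]. In those works the averaging comes from an irregular perturbation. Here it comes from the motion of the system itself.

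## 2 The Switching Time Optimization Problem

Consider the switched system

$$\dot x(t)=f^i(t,x(t)),\quad t\in(\tau_{i-1},\tau_i),\quad i=1,\dots,p,\qquad x(0)=x^0\in\mathbb R^n. \tag{2.1}$$

Let $\mathcal T$ be the set of vectors $\tau=(\tau_1,\dots,\tau_{p-1})$ with $0=\tau_0\le\tau_1\le\dots\le\tau_p=T$. A *trajectory* for $\tau$ is a continuous solution of (2.1) on $[0,T]$, and $i(t)$ is the index of the active mode. When the trajectory is unique, we denote it by $x(\cdot|\tau)$. The STO problem is to minimize

$$J(\tau)=\Phi(x(T|\tau)).$$

Derivatives at boundary points of $\mathcal T$ are the coefficients of the first-order expansion within $\mathcal T$.

**Assumption 2.1.** The modes $f^i:\mathbb R^{n+1}\to\mathbb R^n$ are continuous, and $\Phi$ is continuously differentiable.

We write $z=(t,x)$, use $D$ for differentiation in $z$, and set $L_v=\partial_t+v\cdot\partial_x$. The operator $S_\varepsilon$ is convolution in $z$ with a smooth nonnegative mollifier supported in the ball of radius $\varepsilon$. The *spectrum* of a bounded function is the support of its Fourier transform.

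A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. The class $C^\omega$ consists of the bounded functions $h$ with $|h(z)-h(z')|\le C\omega(|z-z'|)$. For non-integer $s>0$, $C^s$ is the usual Hölder class.

**Definition 2.2.** A *splitting* of a mode $f$ on an open set $O$ consists of a closed cone $\Gamma=-\Gamma\subset\mathbb R^{n+1}$ and a decomposition $f=g+w$ on $O$ such that:

1. $g$ and $\partial_xg$ are continuous on $O$;
2. $w$ is bounded and uniformly continuous on $\mathbb R^{n+1}$, with spectrum in $\Gamma$.

Its *crossing speed* is the continuous function

$$\delta(z)=\min\Big\{1,\ \inf_{\zeta\in\Gamma,\,|\zeta|=1}|\zeta\cdot(1,f(z))|\Big\}.$$

When $w=0$, we take $\Gamma=\{0\}$ and $\delta=1$.

**Definition 2.3.** A point $z_0$ is *regular* for $f$ if $f$ has a splitting on a neighbourhood $O$ of $z_0$ with $\delta(z_0)>0$, and either $w=0$, or $w\in C^\omega(\mathbb R^{n+1})$ and $f\in C^\mu(O)$ for moduli $\omega\le\mu$ satisfying

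$$\int_0^1\frac{\omega(r)\mu(r)}{r^2}\,dr<\infty. \tag{2.2}$$

For non-integer $\alpha>1/2$, put $\alpha^*=\alpha+\min\{\alpha,1\}$. The point is *$\alpha$-regular* if there is a splitting near $z_0$ with $\delta(z_0)>0$, $w\in C^\alpha(\mathbb R^{n+1})$ and $g\in C^{\alpha^*}(O)$.

Both properties are open, and $\alpha$-regular points are regular. The following criterion, proved in Appendix A, gives many examples. Here $\mathrm{WF}$ denotes the wave front set [13, Section 8.1].

**Proposition 2.4.** *Let $\alpha>1/2$ be a non-integer. Suppose that $f(z)=F(z,\sigma(z))$ near $z_0$, where $F$ is smooth and $\sigma$ is a vector-valued $C^\alpha$ function. If $\zeta\cdot(1,f(z_0))\ne0$ whenever $(z_0,\zeta)\in\mathrm{WF}(\sigma)$, then $z_0$ is $\alpha$-regular.*

For instance, take

$$f(z)=F\big(z,\sigma_1(h_1(z)),\dots,\sigma_m(h_m(z))\big),$$

with smooth scalar functions $h_l$ and arbitrary profiles $\sigma_l\in C^\alpha(\mathbb R)$. The criterion holds wherever all the rates $L_fh_l$ are nonzero [13, Theorem 8.2.4]. The profiles may be nowhere differentiable.

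Since $\partial_xf^i$ need not exist, we mollify the coefficient of the variational system. Given a trajectory $x$, let

$$A_\varepsilon(t)=\partial_xS_\varepsilon f^{i(t)}(t,x(t)),\qquad d^j=(f^j-f^{j+1})(\tau_j,x(\tau_j)).$$

The *variational systems* and the *costate system* are

$$\dot\phi^j_\varepsilon=A_\varepsilon\phi^j_\varepsilon\ \text{ on }[\tau_j,T],\qquad \phi^j_\varepsilon(\tau_j)=d^j,\qquad \phi^j_\varepsilon=0\ \text{ on }[0,\tau_j), \tag{2.3}$$

$$\dot\lambda_\varepsilon=-A_\varepsilon^\top\lambda_\varepsilon,\qquad \lambda_\varepsilon(T)=\nabla\Phi(x(T)). \tag{2.4}$$

If $Z_\varepsilon(t,s)$ is the transition matrix of $A_\varepsilon$, then $\phi^j_\varepsilon(t)=Z_\varepsilon(t,\tau_j)d^j$ for $t\ge\tau_j$, and $\lambda_\varepsilon(t)=Z_\varepsilon(T,t)^\top\nabla\Phi(x(T))$. For $C^1$ modes, these converge to the functions used in [17].

We finish with some standard facts on dyadic decompositions [2, Chapter 2]. For a sequence of smooth functions, write $h_k=\mathcal O(c_k)$ if

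$$\|D^mh_k\|_\infty\le C_m2^{km}c_k\quad\text{for all }m\ge0\text{ and all }k.$$

Such bounds multiply. If $h_k=\mathcal O(2^{-ks})$ with non-integer $s>0$, then $\sum h_k\in C^s$.

Fix a smooth radial $\varphi$ that equals $1$ for $|\zeta|\le1$ and $0$ for $|\zeta|\ge2$. Let $\Pi_k$ be the Fourier multiplier $\varphi(2^{-k}\zeta)$. The *blocks* $w_k=(\Pi_{k+1}-\Pi_k)w$, $k\ge0$, have spectrum in $\Gamma\cap\{2^k\le|\zeta|\le2^{k+2}\}$. They are $\mathcal O(\omega(2^{-k}))$ if $w\in C^\omega$, and $\mathcal O(2^{-ks})$ if $w\in C^s$. We always absorb the smooth function $\Pi_0w$ into $g$, so that $f=g+\sum_{k\ge0}w_k$ uniformly on $O$.

## 3 Direct Optimization along Transversal Trajectories

### 3.1 Removing the Rough Part

Near a regular point, a $C^1$ change of the state turns the mode into one that is continuously differentiable in the state.

**Lemma 3.1.** *Let $z_0$ be regular for $f$. There are a ball $\mathcal B$ about $z_0$ and a $C^1$ map $u:\mathbb R^{n+1}\to\mathbb R^n$ such that $P=\partial_xu$ satisfies $\|P-I\|_\infty\le1/2$ and the following hold.*

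*(a) The function $q=L_fu$ has a continuous derivative $\partial_xq$ on $\mathcal B$.*

*(b) As $\varepsilon\to0$, locally uniformly on $\mathcal B$,*

$$L_fS_\varepsilon P+(S_\varepsilon P)\,\partial_xS_\varepsilon f\to\partial_xq.$$

*(c) If $z_0$ is $\alpha$-regular, then $u$ and $q$ can be taken of class $C^{\alpha^*}$ on $\mathcal B$.*

*Proof.* If $w=0$, take $u=x$. Otherwise we proceed in five steps.

**Step 1: Preliminaries**

Let $a_k=\omega(2^{-k})$ and $b_k=\mu(2^{-k})$. For (c), use instead $a_k=2^{-k\alpha}$ and $b_k=2^{-k\min\{\alpha,1\}}$. In both cases $a_k\le b_k$, the sequence $b_k$ decreases to zero, $2^kb_k$ is nondecreasing, and $\sum2^ka_kb_k<\infty$. Hence $\sum a_k$ and $\sum2^ka_k^2$ are finite. Define

$$\bar a_k=\sum_{j\ge0}\min\{1,2^{j-k}\}a_j.$$

Since $2^{k/2}\bar a_k=\sum_j2^{-|j-k|/2}2^{j/2}a_j$, we have $\sum2^k\bar a_k^2<\infty$. Moreover, $2^kb_k\min\{1,2^{j-k}\}a_j$ is at most $2^ja_jb_j$, and it tends to zero as $k\to\infty$ for fixed $j$. The Cauchy–Schwarz inequality and dominated convergence give

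$$\sum_k2^ka_k(\bar a_k+b_k)<\infty,\qquad 2^k\bar a_kb_k\to0. \tag{3.1}$$

Put $v_0=f(z_0)$ and $c=\delta(z_0)/4$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on a ball $\mathcal B$ about $z_0$. Take its support in $O$ so small that $\tilde f=v_0+\chi(f-v_0)$ satisfies $|\tilde f-v_0|\le c$. Then $v_k=S_{2^{-k}}\tilde f$ satisfies

$$|v_k-v_0|\le c,\qquad Dv_k=\mathcal O(2^kb_k),\qquad |v_k-\tilde f|\le Cb_k.$$

**Step 2: Integrating one block along the motion**

Choose an even $\psi\in C_c^\infty$ that equals $1$ near $\Gamma\cap\{1\le|\zeta|\le4\}$ and is supported in $\{|\zeta\cdot(1,v_0)|>2c|\zeta|\}$. For a constant vector $v$ with $|v-v_0|\le c$, let $U_k(\cdot,v)$ be obtained from $w_k$ by the multiplier

$$\frac{\psi(2^{-k}\zeta)}{\mathrm i\,\zeta\cdot(1,v)}.$$

Then $L_vU_k(\cdot,v)=w_k$. The denominator has modulus at least $c|\zeta|$ on the support of the numerator. By scaling, the kernel of this multiplier and each of its $v$-derivatives have $L^1$ norm at most a constant times $2^{-k}$. Thus $U_k$ and each of its $v$-derivatives are $\mathcal O(2^{-k}a_k)$, uniformly in $v$.

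Set $V_k(z)=U_k(z,v_k(z))$. Since $v_k=\mathcal O(1)$, the chain rule gives

$$V_k=\mathcal O(2^{-k}a_k),\qquad L_{v_k}V_k-w_k=(\partial_vU_k)\,L_{v_k}v_k=\mathcal O(a_kb_k). \tag{3.2}$$

**Step 3: Construction of $u$**

Starting from $u_K=x$, define for $k\ge K$

$$P_k=\partial_xu_k,\qquad M_k=S_{2^{-k}}P_k,\qquad u_{k+1}=u_k-M_kV_k.$$

By (3.2), $\|P_{k+1}-P_k\|_\infty\le Ca_k\|P_k\|_\infty$, with $C$ independent of $K$. For large $K$, it follows that $\|P_k-I\|_\infty\le1/2$ for all $k$. Consequently,

$$M_k=\mathcal O(1),\qquad u_{k+1}-u_k=\mathcal O(2^{-k}a_k),\qquad P_{k+1}-P_k=\mathcal O(a_k). \tag{3.3}$$

Hence $u_k$ converges in $C^1$ to a map $u$. Summing the last bound gives $DP_k=\mathcal O(2^k\bar a_k)$, and therefore

$$DM_k=\mathcal O(2^k\bar a_k),\qquad P_k-M_k=\mathcal O(\bar a_k). \tag{3.4}$$

It also gives $|P(z)-P(z')|\le C\bar a_k$ whenever $|z-z'|\le2^{-k}$.

**Step 4: Proof of (a) and (c)**

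On $\mathcal B$, let $F_k=g+\sum_{j<k}w_j$ and $q_k=L_{F_k}u_k$. Then $q_k\to q$ uniformly. Since $L_{F_{k+1}}=L_{v_k}+(F_{k+1}-v_k)\cdot\partial_x$, we have

$$\begin{aligned}q_{k+1}-q_k&=P_kw_k-L_{F_{k+1}}(M_kV_k)\\&=(P_k-M_k)w_k-(L_{v_k}M_k)V_k-M_k(L_{v_k}V_k-w_k)\\&\qquad+(P_{k+1}-P_k)(F_{k+1}-v_k).\end{aligned} \tag{3.5}$$

By (3.2)–(3.4), the first three terms in the last expression are $\mathcal O(a_k(\bar a_k+b_k))$. For the fourth, note that on $\mathcal B$,

$$|F_{k+1}-f|\le C\sum_{j>k}a_j\le C\bar a_k,\qquad |\partial_xF_{k+1}|\le C+C\sum_{j\le k}2^ja_j\le C2^k\bar a_k.$$

Combining these bounds with those for $v_k$ yields

$$|\partial_x(q_{k+1}-q_k)|\le C2^ka_k(\bar a_k+b_k).$$

This is summable by (3.1), and $\partial_xq_K=\partial_xF_K$ is continuous. Part (a) follows.

In case (c), we have $\bar a_k\le Cb_k$ and $a_kb_k=2^{-k\alpha^*}$. By (3.3), $u$ is locally $C^{1+\alpha}$, and $1+\alpha\ge\alpha^*$. Cut $g$ off outside $\mathcal B$ and repeat the calculation with $F_k=\Pi_kg+\sum_{j<k}w_j$. Now $F_{k+1}-v_k=\mathcal O(b_k)$ on $\mathcal B$, and (3.5) acquires the extra term $P_k(\Pi_{k+1}-\Pi_k)g=\mathcal O(2^{-k\alpha^*})$. Thus $q_{k+1}-q_k=\mathcal O(2^{-k\alpha^*})$ on $\mathcal B$, which proves (c).

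**Step 5: Proof of (b)**

We use the commutator argument of [8]. Let $2^{-k-1}<\varepsilon\le2^{-k}$, and fix $z$ in a compact subset of $\mathcal B$. On the $\varepsilon$-ball about $z$, the product $(P-P(z))(f-f(z))$ is bounded by $C\bar a_kb_k$. Convolving it with a derivative of the mollifier gives, at $z$,

$$\big|\partial_{x_l}S_\varepsilon(Pf)-(\partial_{x_l}S_\varepsilon P)f-P\,\partial_{x_l}S_\varepsilon f\big|\le C2^k\bar a_kb_k.$$

Replacing the undifferentiated factor $P$ by $S_\varepsilon P$ causes an error of the same order. These errors tend to zero by (3.1).

Now apply $\partial_{x_l}S_\varepsilon$ to $\partial_tu+Pf=q$. By the symmetry of the second derivatives of $S_\varepsilon u$, the vector $\partial_{x_l}\partial_tS_\varepsilon u+(\partial_{x_l}S_\varepsilon P)f$ is the $l$th column of $L_fS_\varepsilon P$. Since $S_\varepsilon\partial_xq\to\partial_xq$ locally uniformly, (b) follows. □

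### 3.2 Gradient Computation: Variational and Costate Methods

Let $\mathcal T_0$ be the set of $\tau\in\mathcal T$ that have a trajectory $x$ for which $(t,x(t))$ is regular for $f^i$ whenever $t\in[\tau_{i-1},\tau_i]$, $i=1,\dots,p$. If all points are regular and the modes have linear growth, then $\mathcal T_0=\mathcal T$ by Peano's theorem.

**Theorem 3.2.** *The set $\mathcal T_0$ is relatively open in $\mathcal T$. Every $\tau\in\mathcal T_0$ has a unique trajectory, and the following hold.*

*(a) Near $\tau$, the maps $x(T|\cdot)$ and $J$ are restrictions of $C^1$ maps defined on an open subset of $\mathbb R^{p-1}$. The switching times need not be distinct.*

*(b) As $\varepsilon\to0$, the solutions of (2.3) and (2.4) converge uniformly to functions $\phi^j$ and $\lambda$ that do not depend on the mollifier. If $t=T$, or if $t$ is not a switching time, then $\partial x(t|\tau)/\partial\tau_j=\phi^j(t)$. Furthermore,*

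$$\frac{\partial J(\tau)}{\partial\tau_j}=\nabla\Phi(x(T|\tau))^\top\phi^j(T)=\lambda(\tau_j)^\top d^j,\qquad j=1,\dots,p-1. \tag{3.6}$$

*(c) If the points in the definition of $\mathcal T_0$ are $\alpha$-regular and $\Phi$ is locally $C^{\alpha^*}$, then $J$ is $C^{\alpha^*}$ near $\tau$.*

*Proof.* There are three steps.

**Step 1: The flow of one mode**

In the setting of Lemma 3.1, the map $(t,x)\mapsto(t,u(t,x))$ is a $C^1$ diffeomorphism, because $\|P-I\|_\infty\le1/2$. A $C^1$ curve in $\mathcal B$ solves $\dot x=f(t,x)$ if and only if $y=u(t,x)$ solves

$$\dot y=\tilde q(t,y),\qquad\text{where }\ \tilde q(t,u(t,x))=q(t,x).$$

Both $\tilde q$ and $\partial_y\tilde q=(\partial_xq)P^{-1}$ are continuous. Solutions of this equation are therefore unique, and they are jointly $C^1$ in the time, the initial time and the initial state [12, Theorem V.3.1].

A compact arc of regular points can be covered by finitely many such balls. Hence, on its open set of regular points, each mode $f^i$ has a $C^1$ local flow $X^i(t,s,\xi)$, defined on both sides of $t=s$. The flow identity gives

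$$\partial_tX^i=f^i(t,X^i),\qquad \partial_sX^i=-(\partial_\xi X^i)f^i(s,\xi). \tag{3.7}$$

**Step 2: Composition of the flows**

Define $\xi_0=x^0$ and $\xi_i=X^i(\tau_i',\tau_{i-1}',\xi_{i-1})$, where $\tau_0'=0$ and $\tau_p'=T$. These are $C^1$ functions of $\tau'$ on a full neighbourhood of $\tau$, whether or not $\tau'$ is ordered. When $\tau'\in\mathcal T$, the corresponding arcs consist of regular points and form the only trajectory for $\tau'$. This proves openness, uniqueness and (a).

Let $Z(t,s)$ be the ordered product of the matrices $\partial_\xi X^i$ along the trajectory from $s$ to $t$. A mode of zero duration contributes the identity. By (3.7),

$$\frac{\partial\xi_p}{\partial\tau_j}=Z(T,\tau_j)d^j.$$

If $t$ is not a switching time, the same calculation gives $Z(t,\tau_j)d^j$ for $t>\tau_j$, and zero for $t<\tau_j$.

Under the hypothesis of (c), the coordinates and $\tilde q$ are locally $C^{\alpha^*}$, where $\alpha^*>1$. This class is preserved by composition and by passing from a vector field to its flow. Thus (c) follows.

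**Step 3: Convergence of the mollified systems**

It remains to show that $Z_\varepsilon\to Z$ uniformly. By subdivision, it suffices to consider a compact arc of one mode inside one ball $\mathcal B$. Write $\hat P_\varepsilon(t)=S_\varepsilon P(t,x(t))$ and

$$Y_\varepsilon(t)=\hat P_\varepsilon(t)Z_\varepsilon(t,s)\hat P_\varepsilon(s)^{-1}.$$

Then $Y_\varepsilon(s)=I$ and

$$\dot Y_\varepsilon=\big(L_fS_\varepsilon P+(S_\varepsilon P)\,\partial_xS_\varepsilon f\big)\hat P_\varepsilon^{-1}Y_\varepsilon.$$

By Lemma 3.1(b), the coefficient converges uniformly to $\partial_y\tilde q$ along the arc. Hence $Y_\varepsilon$ converges, uniformly in $(t,s)$, to the derivative of the flow of $\tilde q$. That derivative is $P(t,x(t))Z(t,s)P(s,x(s))^{-1}$. Thus $Z_\varepsilon\to Z$, and (b) follows. □

### 3.3 Comparison with the Smooth Case

Taking $w=0$ in Theorem 3.2 recovers Theorems 3.3–3.5 of [17] and the continuity of the gradient. For $1/2<\alpha<1$, part (c) gives a cost with twice the Hölder order of the rough parts. For $\alpha>1$, it gives one additional derivative.

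The time-scaling transformation replaces the switching times by the mode durations. This is a linear change of the decision variables, so the transformed cost has the same regularity as $J$, including at zero durations. For smooth autonomous modes, coinciding switching times were already treated in [9].

## 4 Trajectories with Tangencies

A trajectory that turns around relative to the oscillations has zero crossing speed at the turning point. We now allow this. The next theorem interpolates between the exponent $1/2$ of Section 3 and the Lipschitz case.

**Theorem 4.1.** *Let $1/2<\alpha\le1$ and $\theta=1/\alpha-\alpha$, and let $x$ be a trajectory for $\tau\in\mathcal T$. Suppose that $[0,T]$ can be divided into finitely many compact intervals $\mathcal I$, each contained in some $[\tau_{i-1},\tau_i]$, with the following properties:*

1. *$f^i$ has a splitting on a neighbourhood $O$ of the arc over $\mathcal I$, and both $w$ and $f^i|_O$ are $\alpha$-Hölder (Lipschitz if $\alpha=1$);*
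2. *$\delta(t)=\delta(t,x(t))$ is positive almost everywhere on $\mathcal I$, and*

$$\int_{\mathcal I}\delta(t)^{-\theta}dt<\infty. \tag{4.1}$$

*Then $x$ is the only trajectory for $\tau$, and every nearby $\tau'\in\mathcal T$ has at least one trajectory. The solutions of (2.3) and (2.4) converge uniformly to limits $\phi^j$ and $\lambda$ that do not depend on the mollifier. Uniformly over all trajectories $x'$ for $\tau'$,*

$$x'(T)=x(T)+\sum_{j=1}^{p-1}\phi^j(T)(\tau_j'-\tau_j)+o(|\tau'-\tau|). \tag{4.2}$$

*Thus $J$ is differentiable at $\tau$, with gradient (3.6), however the nearby trajectories are selected.*

The main estimate is the following lemma, proved in Appendix B. Write $\varpi(s,t)=\int_s^t\delta(r)^{-\theta}dr$.

**Lemma 4.2.** *Let $\alpha<1$, and let $\mathcal I$ be one of the intervals in Theorem 4.1. There are $\nu\in(1/2,1)$ and numbers $\Lambda_k(s,t)$, nondecreasing in the interval $[s,t]\subset\mathcal I$, such that*

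$$\Big|\int_s^tW(r,x(r))\,dr\Big|\le\Lambda_k(s,t)\|W\|_\infty$$

*for every bounded $W$ with spectrum in $\Gamma\cap\{2^k\le|\zeta|\le2^{k+2}\}$, and*

$$\sum_{k\ge0}2^{k(1-\alpha)}\Lambda_k(s,t)\le C\varpi(s,t)^\nu.$$

*Proof of Theorem 4.1.* There are four steps.

**Step 1: Averaged estimates**

Let $G(t,y)=f^{i(t)}(t,x(t)+y)-f^{i(t)}(t,x(t))$. We claim that, for some $\nu\in(1/2,1)$ and $\varrho_0>0$, all small $\varepsilon$, and all $s<t$,

$$\operatorname{Lip}_{|y|\le\varrho_0}\int_s^tG(r,y)\,dr+\Big|\int_s^tA_\varepsilon(r)\,dr\Big|\le C\varpi(s,t)^\nu, \tag{4.3}$$

$$\operatorname{Lip}_{|y|\le\varrho}\int_s^t\big(G(r,y)-A_\varepsilon(r)y\big)dr\le o(1)\,\varpi(s,t)^\nu. \tag{4.4}$$

Here $o(1)\to0$ as $\varrho,\varepsilon\to0$, uniformly in $s$ and $t$.

It suffices to work on one interval $\mathcal I=[a,b]$. It also suffices to prove (4.3) and to show that the left side of (4.4) tends to zero uniformly. Indeed, interpolation between these two bounds gives (4.4) after a slight decrease of $\nu$.

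The contribution of $g$ is handled by the continuity of $\partial_xg$ and the inequality $t-s\le\varpi(s,t)$. For $\alpha<1$, apply Lemma 4.2 to $\partial_xw_k(\cdot+(0,y))$ and to $S_\varepsilon\partial_xw_k$. Both are bounded by $C2^{k(1-\alpha)}$, which gives (4.3). Applying the lemma to their difference bounds the contribution of $w$ to (4.4) by

$$C\sum_k\min\{1,2^k(\varrho+\varepsilon)\}\,2^{k(1-\alpha)}\Lambda_k(a,b).$$

This tends to zero by dominated convergence.

For $\alpha=1$, (4.3) is immediate. The set $\{\delta>0\}$ is relatively open and has full measure. It therefore contains finitely many disjoint compact intervals whose complement in $\mathcal I$ has arbitrarily small measure. On these intervals, the preceding argument applies with exponent $3/4$. The complement contributes at most a constant times its measure. This proves the claim.

**Step 2: Young's inequality**

Let $[Y]_{s,t}$ denote the $1/\nu$-variation norm of a Lipschitz path $Y$ on $[s,t]$. Let $H(r,\cdot)$ be continuous, measurable in $r$, and bounded on the range of $Y$. Suppose that $\int_s^tH(r,\cdot)\,dr$ has Lipschitz constant at most $L\varpi(s,t)^\nu$ on that range, for all $s<t$. Then

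$$\Big|\int_s^t\big(H(r,Y(r))-H(r,Y(s))\big)dr\Big|\le CL\,\varpi(s,t)^\nu[Y]_{s,t}. \tag{4.5}$$

We recall the argument [5, 23]. Take a partition of $[s,t]$ with $m$ interior points, and form the sum $\sum_l\int_{t_l}^{t_{l+1}}H(r,Y(t_l))\,dr$. By the Cauchy–Schwarz inequality, some interior point satisfies

$$\varpi(t_l,t_{l+1})^\nu|Y(t_l)-Y(t_{l-1})|\le m^{-2\nu}\varpi(s,t)^\nu[Y]_{s,t}.$$

Removing this point changes the sum by at most $L$ times the right side. Remove all the points in turn and use $\sum m^{-2\nu}<\infty$. Letting the mesh of the original partition tend to zero gives (4.5).

Suppose now that $\dot Y=H(t,Y)+e(t)$, where $H(t,0)=0$ and the Lipschitz bound holds on a ball about $0$ containing the path. Then (4.5) gives

$$[Y]_{s,t}\le C\varpi(s,t)^\nu\big(|Y(s)|+[Y]_{s,t}\big)+\|e\|_{L^1}.$$

Divide $[0,T]$ into a fixed number of intervals on which $C\varpi^\nu\le1/2$. We obtain

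$$\|Y\|_\infty+[Y]_{0,T}\le C\big(|Y(0)|+\|e\|_{L^1}\big), \tag{4.6}$$

and the same bound holds on every initial subinterval.

**Step 3: Convergence of the mollified systems**

Let $R_\varepsilon(t)=Z_\varepsilon(t,0)$. By (4.3) and (4.6), $R_\varepsilon$ and $R_\varepsilon^{-1}$ are bounded in supremum and variation norm, uniformly in $\varepsilon$. By (4.4),

$$\Big|\int_s^t(A_\varepsilon-A_{\varepsilon'})\,dr\Big|\le o(1)\,\varpi(s,t)^\nu\quad\text{as }\varepsilon,\varepsilon'\to0,$$

even if different mollifiers are used. Apply (4.5), with $Y=(R_{\varepsilon'}^{-1},R_\varepsilon)$, to the identity

$$\frac{d}{dt}\big(R_{\varepsilon'}^{-1}R_\varepsilon\big)=R_{\varepsilon'}^{-1}(A_\varepsilon-A_{\varepsilon'})R_\varepsilon.$$

It follows that $R_{\varepsilon'}^{-1}R_\varepsilon\to I$ uniformly. Hence $Z_\varepsilon$ converges uniformly to a continuous function $Z$ that is independent of the mollifier.

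**Step 4: Perturbing the switching times**

Let $m=|\tau'-\tau|$, let $x'$ be any local solution for $\tau'$, and put $y=x'-x$. Then $y(0)=0$ and $\dot y=G(t,y)+e(t)$, where

$$e(t)=\sum_{j=1}^{p-1}\big(\mathbf 1_{t<\tau_j'}-\mathbf 1_{t<\tau_j}\big)(f^j-f^{j+1})(t,x'(t)).$$

As long as $|y|\le\varrho_0$, we have $\|e\|_{L^1}\le Cm$. Thus (4.6) gives $\|y\|_\infty+[y]\le Cm$. For small $m$, the solution cannot leave this tube, so Peano's theorem extends it to $[0,T]$. For $m=0$, we obtain uniqueness.

For $m>0$, we have

$$\frac d{dt}\big(R_\varepsilon^{-1}y\big)=R_\varepsilon^{-1}\big(G(t,y)-A_\varepsilon y\big)+R_\varepsilon^{-1}e.$$

Take $\varepsilon=m$, and apply (4.5) with

$$Y=(R_\varepsilon^{-1},y/m),\qquad H(r,Q,\xi)=Q\big(G(r,m\xi)/m-A_\varepsilon(r)\xi\big).$$

The path $Y$ is bounded in both norms, $H(r,Y(0))=0$, and $L=o(1)$ by (4.4). Therefore

$$y(T)=\int_0^TZ_m(T,t)e(t)\,dt+o(m)=\sum_{j=1}^{p-1}Z(T,\tau_j)d^j(\tau_j'-\tau_j)+o(m).$$

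This is (4.2), and (3.6) follows by the chain rule. □

## 5 Examples

### 5.1 A Dubins Vehicle in a Rough Wave Field

Add a disturbance $W=(W_1,W_2,W_3)$ to the model studied in [17]:

$$\dot x=R\sin\vartheta+W_1,\qquad \dot y=-R\cos\vartheta+W_2,\qquad \dot\vartheta=(-1)^{i+1}+W_3.$$

Suppose that $W(t,x,y)$ is a bounded $C^\alpha$ distributional solution of $W_{tt}=c^2\Delta W$, where $1/2<\alpha<1$ and $c>R+\|(W_1,W_2)\|_\infty$. As a function of $(t,x,y,\vartheta)$, it has spectrum in the cone $\{|\zeta_0|=c|(\zeta_1,\zeta_2)|,\ \zeta_3=0\}$. The waves outrun the vehicle, so $\delta>0$ everywhere. By Theorem 3.2, every smooth terminal cost is $C^{2\alpha}$ on all of $\mathcal T$.

### 5.2 Sharpness for Transversal Trajectories

In the remaining examples, $n=p=2$ and $\Phi(x)=x_2$. The systems are triangular, so their trajectories are unique.

**Theorem 5.1.** *In each of the following cases, the modes have splittings on $\mathbb R^3$ with $\inf\delta>0$.*

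*(a) For every modulus with $\int_0^1\omega(r)^2r^{-2}dr=\infty$, there is a system with $w,f^i\in C^\omega$ whose cost is nondifferentiable on a dense set. For $\omega(r)=r^{1/2}$, the cost can be nowhere differentiable on $(0,T)$.*

*(b) If $0<\beta\le\alpha$ and $\alpha+\beta\le1$, there is a system with $w\in C^\alpha$ and $f^i\in C^\beta$ whose cost is nondifferentiable on a dense set.*

*(c) For every non-integer $\alpha>1/2$, there is a system for which all points are $\alpha$-regular, but whose cost is not $C^s$ on any interval for any $s>\alpha^*$.*

*Proof.* All parts except the case $\alpha>1$ of (c) use one family of systems.

**Step 1: Preliminaries**

Let $c_k,c_k'\ge0$ be summable, with $\sum c_k'\le1/2$. Define

$$\sigma(r)=\sum_{k\ge0}c_k\sin2^kr,\qquad m(r)=1+\sum_{k\ge0}c_k'\cos2^kr.$$

Let $\kappa$ be the inverse of $r\mapsto\int_0^rm$. Then $\kappa'=1/m(\kappa)\in[2/3,2]$ and $\kappa(2\pi)=2\pi$. Take $T=2\pi$, $x^0=0$, and

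$$f^1=(\kappa'(t),\,0),\qquad f^2=(\kappa'(t)-1,\ \sigma(t+x_1)).$$

Both modes have spectrum in $\Gamma=\mathbb R(1,0,0)\cup\mathbb R(1,1,0)$. The products of these two generators with $(1,f^i)$ are $1$, $1+\kappa'$ or $\kappa'$, so $\inf\delta>0$. We use $w=f^i$, except in (b), where the first component is placed in $g$.

For $t\ge\tau$, we have $t+x_1(t)=\kappa(t)+\tau$. Hence

$$J(\tau)=\int_{\kappa(\tau)}^{2\pi}\sigma(r+\tau)m(r)\,dr.$$

Multiplying the series and integrating gives

$$J(\tau)=\tfrac12\big(2\pi-\kappa(\tau)\big)H(\tau)+E(2\pi,\tau)-E(\kappa(\tau),\tau),\qquad H(\tau)=\sum_kc_kc_k'\sin2^k\tau. \tag{5.1}$$

Here $E(r,\tau)$ is the sum of the terms

$$-c_k2^{-k}\cos2^k(r+\tau)\qquad\text{and}\qquad-\frac{c_kc_l'}{2}\,\frac{\cos\big((2^k\pm2^l)r+2^k\tau\big)}{2^k\pm2^l},$$

omitting those with zero denominator. The remaining denominators satisfy $|2^k\pm2^l|\ge2^{\max\{k,l\}-1}$, so $E\in C^1$. Thus $J$ and $H$ have the same points of differentiability in $(0,2\pi)$.

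Suppose that $\sum2^kc_kc_k'=\infty$, and let $\tau_0$ be a dyadic rational multiple of $2\pi$. Then $\cos2^k\tau_0=1$ for all large $k$. As $h\downarrow0$,

$$\frac1{h\sqrt{2\pi}}\int_{\mathbb R}H(\tau_0+hy)\,ye^{-y^2/2}dy=\sum_k2^kc_kc_k'\cos(2^k\tau_0)e^{-4^kh^2/2}\to\infty.$$

If the bounded function $H$ were differentiable at $\tau_0$, the left side would remain bounded. Hence $J$ is nondifferentiable on a dense set. Taking $c_k=2^{-k\alpha}$, and $c_k'$ a small multiple of $2^{-k\beta}$, proves (b).

**Step 2: Proof of (a)**

Put $a_k=\omega(2^{-k})$. Then $a_k\downarrow0$, $2^ka_k\uparrow\infty$ and $\sum2^ka_k^2=\infty$. We use Oskolkov's selection of scales [19]. Let $k_0=0$, and let $k_{j+1}$ be the least $k>k_j$ for which

$$a_k\le a_{k_j}/2\qquad\text{and}\qquad2^ka_k\ge2\cdot2^{k_j}a_{k_j}.$$

One of these inequalities fails at $k=k_{j+1}-1$. If the first fails, then $a_k\le4a_{k_{j+1}}$ for $k_j\le k<k_{j+1}$. If the second fails, then $2^ka_k\le2\cdot2^{k_j}a_{k_j}$ in the same range. In either case,

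$$\sum_{k_j\le k<k_{j+1}}2^ka_k^2\le16\big(2^{k_j}a_{k_j}^2+2^{k_{j+1}}a_{k_{j+1}}^2\big).$$

Let $c_k=c_k'$ be a small fixed multiple of $a_k$ for $k\in\{k_j\}$, and zero otherwise. Then $\sum2^kc_k^2=\infty$. Summing two geometric series gives $\sum_kc_k\min\{1,2^{k-l}\}\le Ca_l$ for all $l$. Thus $\sigma$, $m$ and $\kappa'$ belong to $C^\omega$, and Step 1 applies.

For $\omega(r)=r^{1/2}$, take instead $c_k=c_k'$ proportional to $2^{-k/2}$. Then $H$ is a multiple of $\sum2^{-k}\sin2^k\tau$, which has no finite derivative at any point [11].

**Step 3: Proof of (c)**

For $\alpha<1$, take $c_k=c_k'$ proportional to $2^{-k\alpha}$. We may assume that $2\alpha<s<1+\alpha$. Then $\kappa$ is locally $C^s$, and $E\in C^s$ because $\sum c_kc_l'2^{(s-1)\max\{k,l\}}<\infty$.

If $J$ were $C^s$ on an interval, then by (5.1) $H$ would be $C^s$ on a subinterval. The tails of the series for $H$ have arbitrarily short periods, so $H$ would be $C^s$ everywhere. This is impossible, since its Fourier coefficient at frequency $2^k$ is proportional to $2^{-2k\alpha}$.

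For $\alpha>1$, use $f^1=(0,\sum2^{-k\alpha}\sin2^kt)$ and $f^2=0$. Then $J'(\tau)=\sum2^{-k\alpha}\sin2^k\tau$, and the same argument applies. □

### 5.3 Sharpness at a Tangency

We now show that the exponent in (4.1) cannot be lowered.

**Theorem 5.2.** *Let $1/2<\alpha<1$ and $\theta=1/\alpha-\alpha$. There are a system and a switching time $\tau_*$ that satisfy all hypotheses of Theorem 4.1 except (4.1), and for which $J$ is not differentiable at $\tau_*$. The crossing speed vanishes at just one instant $t_*$, near which $\delta(t)\asymp|t-t_*|^{1/\theta}$. In particular, $\delta^{-\theta'}$ is integrable for every $\theta'<\theta$.*

*Proof.* Put $c=1/(1+\theta)$, $\beta=\alpha c$ and $\gamma=c+\beta$. Then

$$\gamma=c(1+\alpha)=\alpha(1+\beta). \tag{5.2}$$

Let $\sigma(r)=r^\gamma\sin r^{-\beta}$ on $(0,2]$. Extend it by zero for $r\le0$, and smoothly with bounded support for $r>2$. Let $m(r)=r^{-c}(2+\cos r^{-\beta})$, and let $\kappa$ be the inverse of $r\mapsto\int_0^rm$. Near zero,

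$$\kappa(t)\asymp t^{1/(1-c)},\qquad \kappa'\asymp\kappa^c\asymp t^{1/\theta},\qquad |\kappa''|\le C\kappa^{2c-\beta-1}.$$

A function $F$ is $\alpha$-Hölder near $0^+$ if $|F(r)|\le Cr^a$ and $|F'(r)|\le Cr^b$, where $a\ge\alpha$ and $(1-\alpha)a+\alpha b=0$. To see this, interpolate the two bounds for points whose ratio is at most $2$, and use the first bound otherwise. By (5.2), this criterion applies to both $\sigma$ and $\kappa'$.

Set $\tau_*=\int_0^1m$, $t_*=2\tau_*$, $T=3\tau_*$ and $K(t)=\kappa(|t-t_*|)$. Take

$$f^1=(K'(t)+1,\,0),\qquad f^2=(K'(t),\,\sigma(x_1)),\qquad x^0=(K(0)-\tau_*,\,0).$$

For the first mode use $w=0$. For the second use $w=(0,\sigma(x_1))$ and $\Gamma=\mathbb R(0,1,0)$. Its crossing speed is $\min\{1,|K'|\}$, as required.

For small $y\ge0$, solving the system gives

$$J(\tau_*+y)=\int_{\tau_*+y}^T\sigma(K(t)+y)\,dt=2\int_0^1\sigma(r+y)m(r)\,dr+O(y).$$

Let $r_y=y^{1/(1+\beta)}\ge y$. The contribution of $(0,r_y)$ to the integral is $O(r_y^{\gamma+1-c})=O(y)$. On $(r_y,1)$, Taylor's formula gives $\sigma(r+y)-\sigma(r)=y\sigma'(r)+O(y^2r^{\gamma-2\beta-2})$. The remainder contributes $O(y^2r_y^{-\beta-1})=O(y)$. Finally,

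$$\sigma'(r)m(r)=-\frac\beta r\big(2\cos r^{-\beta}+\cos^2r^{-\beta}\big)+O(r^{\beta-1}).$$

Substituting $r^{-\beta}$ as the integration variable, we obtain

$$\frac{J(\tau_*+y)-J(\tau_*)}{y}=2\int_{r_y}^1\sigma'm\,dr+O(1)=-\beta\log\frac1{r_y}+O(1)\to-\infty. \qquad\square$$

For a simple tangency, where $\delta(t)\asymp|t-t_*|$, condition (4.1) holds exactly when $\alpha>(\sqrt5-1)/2$. Theorem 5.2 shows that the gradient can fail to exist when $\alpha=(\sqrt5-1)/2$.

## 6 Conclusion

We have extended the switching time gradient formulae of [17] to modes that need not be Lipschitz, under a transversality hypothesis on their rough parts. With positive crossing speed, condition (2.2) gives a continuous gradient. This condition is sharp for every single modulus $\mu=\omega$, and for all pairs of Hölder moduli. With tangencies, condition (4.1) gives the gradient at the switching time vector under consideration, and its exponent is sharp. In the latter case we have not proved uniqueness of the neighbouring trajectories or continuity of the gradient. The sharpness statements concern classes of systems; individual systems outside these classes may still have smooth costs.

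## A Proof that Transversal Compositions Are $\alpha$-Regular

We prove Proposition 2.4 by Bony's paralinearization [3]. Let $e=(1,f(z_0))$ and $\beta=\min\{\alpha,1\}$. We may assume that $F$ has compact support.

The unit vectors orthogonal to $e$ form a compact set that avoids the wave front set at $z_0$. Hence there are $c>0$ and a cutoff $\chi$, equal to $1$ near $z_0$, such that $\widehat{\chi\sigma}$ decreases rapidly on $\{|\zeta\cdot e|\le3c|\zeta|\}$.

Choose an even multiplier, smooth off the origin and homogeneous of degree zero, that equals $1$ for $|\zeta\cdot e|\ge3c|\zeta|$ and $0$ for $|\zeta\cdot e|\le2c|\zeta|$. Applying it to the blocks of $\chi\sigma$ gives functions $\sigma_k=\mathcal O(2^{-k\alpha})$. The remainder $\sigma_*=\chi\sigma-\sum\sigma_k$ is smooth, with bounded derivatives. Telescoping yields

$$F(z,\chi\sigma)=F(z,\sigma_*)+\sum_km_k\sigma_k,\qquad m_k=\int_0^1\partial_\sigma F\Big(z,\ \sigma_*+\sum_{j<k}\sigma_j+r\sigma_k\Big)dr.$$

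The chain rule gives $m_k=\mathcal O(1)$ and $Dm_k=\mathcal O(2^{k(1-\beta)})$. For fixed $N$, it follows that $m_k-\Pi_{k-N}m_k=\mathcal O(2^{-k\beta})$. Therefore

$$w=\sum_k(\Pi_{k-N}m_k)\sigma_k\in C^\alpha,\qquad g=F(z,\sigma_*)+\sum_k(m_k-\Pi_{k-N}m_k)\sigma_k\in C^{\alpha+\beta}.$$

The spectrum of the $k$th term of $w$ lies within distance $2^{k-N+1}$ of the spectrum of $\sigma_k$. For large $N$, it is contained in $\Gamma=\{|\zeta\cdot e|\ge c|\zeta|\}$. This gives the required splitting. □

## B Proof that the Blocks Average along the Trajectory

We prove Lemma 4.2. Let $N=2^k$ and $\|W\|_\infty\le1$, so that $|DW|\le CN$. Extend $\gamma(t)=(t,x(t))$ affinely from $\mathcal I$ to a $C^1$ curve on $\mathbb R$. Then $\dot\gamma$ is $\alpha$-Hölder, and so is $\delta$ on $\mathcal I$.

**Step 1: A variable averaging length**

On $\mathcal I$, define

$$\delta_N=\max\{\delta,N^{-\alpha/(1+\alpha)}\},\qquad E_N=N^{-\alpha}\delta_N^{-1-\alpha}=\min\{1,N^{-\alpha}\delta^{-1-\alpha}\},$$

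and define $\ell>0$ by

$$\ell(t)^{-\alpha}=\min_{s\in\mathcal I}\big\{(N\delta_N(s))^\alpha+N|t-s|\big\}.$$

We claim that

$$\frac1{N\delta_N}\le\ell\le\frac C{N\delta_N},\qquad |\ell'|\le CN\ell^{1+\alpha}\le CE_N\quad\text{a.e.} \tag{B.1}$$

The lower bound follows by taking $s=t$. For the upper bound, the first term in the minimum suffices when $\delta_N(s)\ge\delta_N(t)/2$. Otherwise, Hölder continuity gives $|t-s|\ge c\,\delta_N(t)^{1/\alpha}$. The second term then suffices, because $N^{1-\alpha}\delta_N^\theta\ge1$ implies $N\delta_N^{1/\alpha}\ge(N\delta_N)^\alpha$. The derivative bound holds because $\ell^{-\alpha}$ is $N$-Lipschitz.

**Step 2: Cancellation**

Choose a Schwartz function $\eta$ on $\mathbb R$ with integral $1$ and spectrum in $[-1/2,1/2]$. We claim that, for $r\in\mathcal I$,

$$\Big|\int_{\mathbb R}\eta(y)\,W\big(\gamma(r+y\ell(r))\big)dy\Big|\le CE_N(r). \tag{B.2}$$

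This is trivial if $E_N(r)=1$. Otherwise $\delta_N(r)=\delta(r)$, and (B.1) gives $\ell(r)|\zeta\cdot\dot\gamma(r)|\ge1$ on the spectrum of $W$. Hence

$$\int_{\mathbb R}\eta(y)\,W\big(\gamma(r)+y\ell(r)\dot\gamma(r)\big)dy=0.$$

Replacing the tangent line by the curve changes this integral by at most $CN\ell(r)^{1+\alpha}$. This proves (B.2).

For fixed $y$, the fundamental theorem of calculus gives

$$\int_s^tW\big(\gamma(r+y\ell(r))\big)\big(1+y\ell'(r)\big)dr=\int_{s+y\ell(s)}^{t+y\ell(t)}W(\gamma(r))\,dr.$$

Multiply by $\eta(y)$, integrate in $y$, and use (B.1) and (B.2). Together with the trivial bound $t-s$, this yields

$$\Big|\int_s^tW(\gamma(r))\,dr\Big|\le C\int_s^tE_N\,dr+C\min\{t-s,\ \ell(s)+\ell(t)\}. \tag{B.3}$$

**Step 3: Summation**

Since $1/2<\alpha<1$, we can choose $q$ with $1/\alpha<q<\min\{2,1+\theta\}$. By (B.1), $\ell$ is Lipschitz uniformly in $N$. Hence $\ell$ is at least half its larger endpoint value on a subinterval of $[s,t]$ whose length is at least a fixed multiple of the minimum in (B.3). Consequently,

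$$\min\{t-s,\ \ell(s)+\ell(t)\}^q\le C\int_s^t\ell^{q-1}dr\le CN^{1-q}\varpi(s,t).$$

The last inequality uses $\delta\le1$ and $q-1<\theta$. We may therefore take $\nu=1/q$ and

$$\Lambda_k(s,t)=C\int_s^tE_N\,dr+CN^{\nu-1}\varpi(s,t)^\nu.$$

Since $\nu<\alpha$, the sum of $N^{\nu-\alpha}$ over dyadic $N$ is finite. Since $1/2<\alpha<1$, splitting the next sum at $N=\delta^{-(1+\alpha)/\alpha}$ gives two geometric series:

$$\sum_NN^{1-\alpha}\min\{1,N^{-\alpha}\delta^{-1-\alpha}\}\le C\delta^{-(1-\alpha^2)/\alpha}=C\delta^{-\theta}.$$

Thus $\sum_k2^{k(1-\alpha)}\Lambda_k\le C(\varpi+\varpi^\nu)\le C\varpi^\nu$, because $\varpi$ is bounded. □
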